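# The Minimax Rate of Distributed Hessian Sketch Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast distributed iterative Hessian sketch can converge when each of $q$ workers draws a fresh $m\times d$ Gaussian sketch and the master averages their directions. Bartan and Pilanci obtained a contraction factor $\nu\approx d/(q(m-d))$ for every data matrix, and the best scalar step size gives $\nu/(1+\nu)$. We show that the latter is minimax for one iteration, but not for many. A diagonal scaling between the two triangular solves of each worker gives a strictly better rate for every data matrix, with no extra communication. We prove that the best such scaling is exactly minimax among all symmetric preconditioners computed from a worker's sketch. The minimax rate is at least $\nu/(1+\sqrt\nu)^2$ and approaches this value as $q$ grows. For large $\nu$, the number of iterations per digit falls from order $\nu$ to order $\sqrt\nu$. We also bound from both sides the further gain from changing the scaling between iterations.

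## 1. Introduction

We study averaging of sketched Newton directions for least squares. In each iteration, every worker sketches the data matrix, applies an approximate inverse Hessian to the exact gradient, and returns $d$ numbers. Workers keep nothing between iterations, which suits serverless platforms.

Bartan & Pilanci (2020) analyzed this method for Gaussian sketches. Their Theorem 1 gives an exact contraction factor that is independent of the data and its condition number. Their Theorem 3 identifies the scalar step sizes that remove the bias and that minimize the mean squared error of a direction. We determine how much better such a guarantee can be if a worker may apply *any* symmetric matrix computed from its sketch.

The answer depends on whether one counts a single iteration or many. When $m$ is close to $d$, the sketched inverse is noisy, and some errors can only be reduced by a small step. However, the noise from that step spreads over all coordinates. Most of it can be removed by large steps on smaller blocks of variables, for which the same sketch is well oversampled. An analysis of one iteration does not see this effect.

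### 1.1. Previous Work and Our Contributions

Iterative Hessian sketch (IHS) is due to Pilanci & Wainwright (2016). For one worker with fresh Gaussian sketches, Lacotte & Pilanci (2019) obtained the rate $d/m$ asymptotically and found that heavy-ball momentum does not improve it. The same rate is optimal for first-order methods preconditioned by one fixed Gaussian sketched Hessian (Lacotte & Pilanci, 2020). Orthogonal sketches do better, but their advantage vanishes for very tall data (Lacotte et al., 2020). All these results use a scalar multiple of the sketched inverse.

Later work on averaging mostly corrects the bias of a regularized step (Dereziński et al., 2020; Romanov et al., 2024; Liu & Schäfer, 2026; Subedi et al., 2026). The lower bounds of Sridhar et al. (2020) and Bartan & Pilanci (2022) concern non-iterative estimates of the solution.

The closest idea comes from statistics. James & Stein (1961) obtained a minimax covariance estimator by rescaling the Cholesky factor of a Wishart matrix, using the Hunt–Stein principle for the triangular group. Krishnamoorthy & Gupta (1989) treat precision matrices. We borrow this form of estimator, and the fixed-point proof of the principle (see Bondar & Milnes, 1981).

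Our contribution is to treat the convergence rate itself as a convex invariant risk and to minimize it exactly. This gives a strict improvement over every scalar step size for all $d\ge2$, together with a matching lower bound. When $\nu$ is small, the lower bound shows that the factor of Bartan and Pilanci is optimal to first order. When $\nu$ is large, the improvement in the iteration count is quadratic.

### 1.2. Paper Organization

Section 2 defines the model. Section 3 gives the algorithm and its exact error recursion (Theorem 1). Section 4 shows that it is minimax (Theorem 2), and Section 5 evaluates the minimax rate (Theorems 3 and 4). Section 6 treats step sizes that change between iterations (Theorem 5). All proofs are in Section 8.

## 2. Preliminaries

### 2.1. Problem Setup and Notation

Let $A\in\mathbb R^{n\times d}$ have full column rank, let $x^*$ minimize $\frac12\|Ax-b\|_2^2$, and write $g_t=A^T(Ax_t-b)$. The sketches $S_{t,k}\in\mathbb R^{m\times n}$ are independent, with i.i.d. $\mathcal N(0,1/m)$ entries. A sketched Hessian is denoted by $\hat H=A^TS^TSA$.

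Unless stated otherwise, $m\ge d+4$. The contraction factor of Bartan and Pilanci is
$$\nu=\frac1q\left(\frac{(m-1)(m-d-1)}{(m-d)(m-d-3)}-1\right).$$

We factor $A=UR$, with $U^TU=I_d$ and $R$ upper triangular. The error vector is $e_t=R(x_t-x^*)$, so $\|e_t\|_2=\|A(x_t-x^*)\|_2$. We write $\mathbf 1$ for the all-ones vector and $\Pi_j$ for the projection onto the first $j$ coordinates.

### 2.2. Local Rules

**Definition 1.** A *local rule* is a measurable, possibly randomized, map $\Phi$ from $m\times d$ matrices to symmetric $d\times d$ matrices, with $\mathbb E\|\Phi(SA)\|_F^2<\infty$ for every $A$. It defines the iteration
$$x_{t+1}=x_t-\frac1q\sum_{k=1}^q\Phi(S_{t,k}A)\,g_t,$$
in which each call uses independent randomness. Its error, its rate, and the minimax rate are
$$E_t(\Phi,A)=\sup_{e_0\ne0}\frac{\mathbb E\|e_t\|_2^2}{\|e_0\|_2^2},\qquad \rho(\Phi,A)=\lim_{t\to\infty}E_t(\Phi,A)^{1/t},\qquad \rho^*=\inf_\Phi\sup_A\rho(\Phi,A).$$

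The definition covers rescaling, regularization, truncation and spectral filtering of $\hat H$, with parameters chosen from the sketch in any way. It places no limit on local computation.

## 3. Distributed IHS with Cholesky Step Sizes

Let $\hat H_{[j]}$ be the leading $j\times j$ block of $\hat H$. Define the $d\times d$ matrices
$$Q_j(\hat H)=\frac{m-j-1}{m}\,\hat H_{[j]}^{-1}\oplus0,\qquad Q_0=0.$$
Thus $Q_j$ gives the unbiased sketched Newton step on the first $j$ variables. For weights $c\in\mathbb R^d$, we use the rule
$$\Phi_c=\sum_{j=1}^dc_j(Q_j-Q_{j-1}).$$
The choice $c=\mathbf 1$ is the algorithm of Bartan and Pilanci.

If $\hat H=\hat R^T\hat R$ is the Cholesky factorization, then $\hat H_{[j]}^{-1}\oplus0=\hat R^{-1}\Pi_j\hat R^{-T}$. Hence
$$\Phi_c=\hat R^{-1}\operatorname{diag}(\mu)\hat R^{-T},\qquad \mu_j=\frac1m\Big((m-j-1)c_j-\sum_{i>j}c_i\Big).\tag{1}$$
This adds only $d$ multiplications to a Cholesky solve.

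**Algorithm 1: Distributed IHS with Cholesky Step Sizes**

> **Input:** Number of iterations $T$ and weights $c$. Compute $\mu$ from (1).
>
> For $t=0,\dots,T-1$:
> 1. **Worker $k$, in parallel:** Draw $S_{t,k}$ and compute the triangular factor $\hat R$ of $S_{t,k}A$. Send $\hat\Delta_{t,k}=-\hat R^{-1}\operatorname{diag}(\mu)\hat R^{-T}g_t$.
> 2. **Master:** Set $x_{t+1}=x_t+\frac1q\sum_k\hat\Delta_{t,k}$.

The error depends on two sequences of inverse Wishart variances:
$$a_j=\frac{m-j-1}{(m-j)(m-j-3)},\qquad a_j'=\frac2{m-j-3}.$$
Let $\Gamma_j$ be the $d\times d$ matrix whose leading $j\times j$ block has $a_j'$ on the diagonal and $a_j$ off the diagonal, and whose other entries vanish. With $\Gamma_0=0$, put
$$K(c)=\sum_{j=1}^dc_j^2(\Gamma_j-\Gamma_{j-1}),\qquad M(c)=\operatorname{diag}\big((1-c_j)^2\big)+\frac1qK(c).$$
The matrix $M(c)$ is symmetric, entrywise nonnegative, and independent of $A$.

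**Theorem 1 (Exact Error Recursion).** *Let $w_t$ have entries $\mathbb E[e_{t,j}^2]$. For every $A$, Algorithm 1 satisfies $w_{t+1}=M(c)w_t$. Consequently,*
$$\rho(\Phi_c,A)=\lambda_{\max}(M(c)),\qquad E_t(\Phi_c,A)\le\sqrt d\,\lambda_{\max}(M(c))^t.$$

*Remark:* Each row of $\Gamma_d$ sums to $q\nu$. Constant weights $c=\bar c\,\mathbf 1$ therefore give the factor $(1-\bar c)^2+\bar c^2\nu$. Its minimum is $\nu/(1+\nu)$, attained at $\bar c=1/(1+\nu)$.

## 4. A Lower Bound for All Local Rules

The following lemma shows that the rate is a convex function of the rule.

**Lemma 1.** *Let $B=I-\frac1q\sum_kR\,\Phi(S_kA)R^T$. The limit defining $\rho(\Phi,A)$ exists, $E_t(\Phi,A)\ge\rho(\Phi,A)^t$ for all $t$, and*
$$\rho(\Phi,A)=\max_{X\succeq0,\ \|X\|_F=1}\mathbb E\|X^{1/2}BX^{1/2}\|_F^2.\tag{2}$$

**Theorem 2 (Minimax Optimality).** *For all $q\ge1$ and $m\ge d+4$,*
$$\rho^*=\min_{c\in\mathbb R^d}\lambda_{\max}(M(c)),\qquad\text{whereas}\qquad\inf_\Phi\sup_AE_1(\Phi,A)=\frac\nu{1+\nu}.$$
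*If $m\le d+3$, then $\rho^*=1$.*

The minimization over $c$ is convex and depends only on $(m,d,q)$, so it can be solved before seeing the data. The last statement says that no local rule has a condition-number-free mean-square rate with fewer than $d+4$ rows.

## 5. The Value of the Minimax Rate

### 5.1. Finite Dimensions

Let $\psi(\nu)=\nu/(1+\sqrt\nu)^2$.

**Theorem 3 (Square-Root Law).** *For all $q\ge1$, $d\ge2$ and $m\ge d+4$,*
$$\psi(\nu)\le\rho^*<\frac\nu{1+\nu},\qquad \frac1{25\sqrt{1+\nu}}\le1-\rho^*\le\frac2{\sqrt{1+\nu}}.$$
*The lower bound on $1-\rho^*$ is achieved by the explicit weights*
$$c_j=\frac1{25}\max\Big\{\frac1{\sqrt{1+\nu}},\ \min\Big\{1,\Big(\frac q{d\,a_j}\Big)^{3/4}\Big\}\Big\}.\tag{3}$$
*Moreover, if $q>216$, then*
$$\rho^*\le\psi\left(\nu\,\frac{1+9q^{-1/3}}{(1-6q^{-1/3})^2}\right).$$

The bound $\psi(\nu)$ is thus sharp as $q\to\infty$, uniformly in $m$ and $d$. For example, at $\nu=1$ the unbiased step makes no progress and the best scalar step has rate $1/2$. The minimax rate tends to $1/4$.

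**Corollary 1.** *With the weights (3), Algorithm 1 has $E_T\le\epsilon$ for every $A$ once*
$$T\ge25\sqrt{1+\nu}\,\log(\sqrt d/\epsilon).$$
*Any local rule with $E_T\le\epsilon$ for every $A$ needs $T\ge\frac12\sqrt\nu\log(1/\epsilon)$. Scalar step sizes need $T\ge\nu\log(1/\epsilon)$.*

### 5.2. Proportional Limit

For a fixed number of workers, the limiting rate is given by a one-dimensional integral. Define
$$c(y)=\frac{qy^2}{qy^2+2y+1}.$$
For a parameter $y_0>0$, set
$$\rho_0=(1-c(y_0))^2+\frac{c(y_0)^2}{qy_0},\qquad G(y)=qy(1+y)\big(\rho_0-(1-c(y))^2\big),$$
$$\log\frac1{\delta_0}=\int_{y_0}^\infty\frac{2\log\big(G(y)/G(y_0)\big)}{(2y+1)^2}\,dy.\tag{4}$$

**Theorem 4 (Limiting Rate).** *Fix $q$. Every $\delta_0\in(0,1)$ arises from some $y_0$. If $m,d\to\infty$ with $1-d/m\to\delta_0$, then $\rho^*\to\rho_0$.*

*Remark:* For $q=1$, approximate quadrature gives $\rho_0\approx0.45$ at $d/m=1/2$ and $\rho_0\approx0.93$ at $d/m=59/60$. The best scalar rates are $0.5$ and about $0.983$.

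## 6. Step Sizes That Change Between Iterations

Definition 1 uses the same rule in every iteration, as Theorem 1 of Bartan and Pilanci does. We now let Algorithm 1 follow a predetermined sequence of weight vectors. Let $T(\epsilon)$ be the least $T$ for which some sequence achieves $E_T\le\epsilon$.

**Theorem 5 (Schedules).** *There is an absolute constant $C$ such that, for $q\ge32$, $d+4\le m\le2d$ and $\epsilon\le d^{-2}$,*
$$\frac1C\,\frac{\log(1/\epsilon)}{\log q}\Big(\frac m{m-d}\Big)^{\frac1{C\log q}}\le T(\epsilon)\le C\left\lceil\frac{\log(1/\epsilon)}{\log q}\right\rceil\Big(\frac m{m-d}\Big)^{\frac C{\log q}}.$$

For fixed $q$, the exponent of $m/(m-d)$ in the iteration count is therefore $1$ for scalar steps, $1/2$ for the best fixed rule, and $\Theta(1/\log q)$ for the best schedule of Cholesky step sizes. Our schedule has the recursive pattern of a multigrid W-cycle (Hackbusch, 1985).

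## 7. Conclusion

We have found the best data-independent rate of distributed Hessian sketch averaging over all local rules. It is attained by a diagonal scaling inside the Cholesky solve. The gain is small for well oversampled sketches and quadratic for nearly square ones.

The lower bounds concern Gaussian sketches, mean squared error, and the worst case over all condition numbers. They do not cover momentum, line search or nonsymmetric rules. The lower bound for schedules is proved only for the family $\Phi_c$, and extending it to arbitrary sequences of rules remains open.

## 8. Supplementary File

Write $W=U^TS^TSU$, so that $\hat H=R^TWR$ and the law of $W$ does not depend on $A$. The identity $a_j=\frac1{3(m-j)}+\frac2{3(m-j-3)}$ gives
$$\frac1{m-j}\le a_j\le\frac1{m-j-3},\qquad a_j-a_{j-1}\ge\frac1{(m-j+1)^2},\qquad a_j\le a_j'\le3a_j.\tag{5}$$
The last pair of inequalities also holds for the increments of the two sequences.

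In particular, $\Gamma_j-\Gamma_{j-1}$ is entrywise nonnegative. For $v\ge0$, the map $c\mapsto(v^TK(c)v)^{1/2}$ is therefore a weighted Euclidean seminorm, nondecreasing in each $|c_j|$. Also, $\lambda_{\max}(M(c))$ is the maximum of $v^TM(c)v$ over unit vectors $v\ge0$. It is thus convex and coercive in $c$.

### 8.1. Proofs of Theorems in Section 3

**Proof of Theorem 1.** Since $R$ is upper triangular, $RQ_j(R^TWR)R^T=Q_j(W)$. Hence $e_{t+1}=Be_t$, where $B=I-\frac1q\sum_k\Phi_c(W_k)$ is independent of $e_t$.

Let $Z_j$ consist of the first $j$ columns of the standard Gaussian matrix $\sqrt m\,SU$, and put
$$Y_j=Q_j(W)-\Pi_j=\big((m-j-1)(Z_j^TZ_j)^{-1}-I_j\big)\oplus0.$$
The inverse Wishart moment formulas (von Rosen, 1988) state that $Y_j$ has mean zero and that its matrix of entrywise variances is $\Gamma_j$.

We claim that $(Y_j)$ is a martingale. Regress column $j$ on $Z_{j-1}$, with coefficient vector $\beta$ and residual sum of squares $\sigma^2$. Given $Z_{j-1}$, these are independent, with $\beta\sim\mathcal N(0,(Z_{j-1}^TZ_{j-1})^{-1})$ and $\sigma^2\sim\chi^2_{m-j+1}$. Block inversion gives
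$$(Z_j^TZ_j)^{-1}=\big((Z_{j-1}^TZ_{j-1})^{-1}\oplus0\big)+\sigma^{-2}\binom{-\beta}{1}\binom{-\beta}{1}^T.$$
Since $\mathbb E\sigma^{-2}=1/(m-j-1)$,
$$\mathbb E\big[(m-j-1)(Z_j^TZ_j)^{-1}\mid Z_{j-1}\big]=\big((m-j)(Z_{j-1}^TZ_{j-1})^{-1}\big)\oplus1,$$
which proves the claim.

Now $\Phi_c(W)=\operatorname{diag}(c)+\sum_jc_j(Y_j-Y_{j-1})$. Martingale increments are orthogonal, so the entrywise variances of $\Phi_c(W)$ form the matrix $K(c)$. It follows that $\mathbb E B_{ij}^2=M(c)_{ij}$.

For each diagonal sign matrix $D$, the matrices $B$ and $DBD$ have the same law. Thus $\mathbb E[B_{ij}B_{il}]=0$ for $j\ne l$, and $w_{t+1}=M(c)w_t$. Finally, $E_t$ is the largest column sum of $M(c)^t$, which lies between $\lambda_{\max}^t$ and $\sqrt d\,\lambda_{\max}^t$. ∎

### 8.2. Proofs of Theorems in Section 4

**Proof of Lemma 1.** On symmetric matrices, define $\mathcal T(X)=\mathbb E[BXB]$. Independence of the iterations gives $E_t=\|\mathcal T^t(I)\|_2$. The map $\mathcal T$ preserves the semidefinite order, so $E_t$ is also the operator norm of $\mathcal T^t$ induced by $\|\cdot\|_2$. Hence $\rho(\Phi,A)$ is the spectral radius of $\mathcal T$, and $E_t\ge\rho(\Phi,A)^t$.

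Since $B$ is symmetric, $\mathcal T$ is self-adjoint for the trace inner product. Its spectral radius is therefore $\max_{\|X\|_F=1}|\langle X,\mathcal TX\rangle|$. Split $X=X_+-X_-$ into positive and negative parts. All four terms $\langle X_\pm,\mathcal TX_\pm\rangle$ are nonnegative, so replacing $X$ by $X_++X_-$ preserves the norm and does not decrease the objective. For $X\succeq0$, the objective equals the expectation in (2). ∎

**Proof of Theorem 2.** Theorem 1 and its remark give the upper bounds for $m\ge d+4$, and the zero rule always has rate $1$. For the lower bounds, first assume $m\ge d$.

*Step 1: Reduction to functions of $\hat H$.* Let $\mathcal H$ be the Hilbert space of square-integrable symmetric-matrix-valued functions of $W$. For $P\in\mathcal H$, put $B=I-\frac1q\sum_kP(W_k)$. Let $J(P)$ denote either the right side of (2) or $\max_{\|e\|_2=1}\mathbb E\|Be\|_2^2$.

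In both cases, $J$ is a supremum of expectations of nonnegative convex quadratics in $B$, and
$$J(P)\ge\frac1d\,\mathbb E\|B\|_F^2\ge\frac1{qd}\,\mathbb E\|I-P(W)\|_F^2.\tag{6}$$

The law of $SA$ given $\hat H$ does not depend on $A$. We can therefore replace a rule by its conditional expectation given $\hat H$. By Jensen's inequality, this increases neither its rate nor its one-step error.

*Step 2: An invariant rule.* The group $\mathcal G$ of invertible upper triangular matrices acts on rules by
$$(R\cdot\Phi)(W)=R\,\Phi(R^TWR)R^T.$$
This action respects equality almost everywhere, because $W$ has a positive density on the positive definite cone. The risk of $\Phi$ at $A=UR$ is $J(R\cdot\Phi)$.

Suppose that some rule has worst-case risk $r<\infty$. Then
$$\mathcal K=\{\Phi:\ R\cdot\Phi\in\mathcal H\text{ and }J(R\cdot\Phi)\le r\text{ for all }R\in\mathcal G\}$$
is nonempty, convex and $\mathcal G$-invariant. It is bounded by (6). It is closed, by passing to an almost everywhere convergent subsequence and applying Fatou's lemma. Hence it is weakly compact.

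Each $R$ acts weakly continuously on $\mathcal K$. Indeed, if $f$ is bounded with compact support in the open cone, a change of variables gives $\langle R\cdot\Phi,f\rangle=\langle\Phi,\tilde f\rangle$ for another such function $\tilde f$. These functions are dense in $\mathcal H$, and $\mathcal K$ is bounded.

We now use the fixed-point theorem for solvable groups: a solvable group acting by continuous affine maps on a nonempty compact convex subset of a locally convex Hausdorff space has a common fixed point (Day, 1961). Since $\mathcal G$ is solvable, some $\Phi\in\mathcal K$ satisfies $R\cdot\Phi=\Phi$ for every $R$.

*Step 3: Its form.* For upper triangular $F$ with positive diagonal, put $N(F)=F\Phi(F^TF)F^T$. For each $R$ with positive diagonal, invariance gives $N(FR)=N(F)$ for almost every $F$. By Fubini's theorem, some $F$ satisfies this for almost every $R$. Thus $N$ is almost everywhere constant.

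Invariance under diagonal sign matrices gives $DND=N$, so $N=\operatorname{diag}(\mu)$ for some $\mu$. We have shown that a rule $\hat R^{-1}\operatorname{diag}(\mu)\hat R^{-T}$ has risk at most $r$.

*Step 4: Its risk.* If $m\ge d+4$, the map $c\mapsto\mu$ in (1) is invertible, so this rule is some $\Phi_c$. Its rate is $\lambda_{\max}(M(c))$. Its one-step error is at least the last column sum of $M(c)$, which is
$$(1-c_d)^2+c_d^2\nu\ge\frac\nu{1+\nu}.$$

If $d\le m\le d+3$, the last diagonal entry of $\Phi(W)$ has the law of $m\mu_d/\chi^2_{m-d+1}$. This is square integrable only if $\mu_d=0$. Then $B_{dd}=1$, and taking $X=I-\Pi_{d-1}$ in (2) gives $r\ge1$.

Finally, a worker with $d$ rows can simulate one with $m<d$ rows by discarding rows and rescaling. So $\rho^*=1$ in that case too. ∎

### 8.3. Proofs of Theorems in Section 5

**Proof of Theorem 3.**

*Lower bound on $\rho^*$.* Suppose $\lambda=\lambda_{\max}(M(c))<1$. The diagonal entries give $c_j\ge1-\sqrt\lambda$ for every $j$. By monotonicity of $K$,
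$$\lambda\ge\frac{\mathbf 1^TK(c)\mathbf 1}{qd}\ge(1-\sqrt\lambda)^2\nu.$$
This rearranges to $\lambda\ge\psi(\nu)$. Also, $1-\psi(\nu)\le2/(1+\sqrt\nu)\le2/\sqrt{1+\nu}$.

*Strict improvement.* At $c=\bar c\,\mathbf 1$ with $\bar c=1/(1+\nu)$, the matrix $M(c)$ has positive entries and constant row sums. Its top eigenvalue is therefore simple, with eigenvector $\mathbf 1$. Its partial derivative in $c_1$ is
$$\frac2d\Big(-(1-\bar c)+\frac{\bar c\,a_1'}q\Big)=\frac{2\bar c}d\Big(\frac{a_1'}q-\nu\Big)<0,$$
because $q\nu=(d-1)a_d+a_d'>a_1'$. So the best scalar is not a minimizer.

*A common estimate for the upper bounds.* Put $\tau_j=q/(da_j)$. This sequence is decreasing, with $\tau_j\ge q(d-j+1)/d$ and $\tau_d\ge1/\nu$. For a nondecreasing function $\varphi:(0,\infty)\to(0,1]$, define
$$\phi_j=\varphi(\tau_j),\qquad \|v\|_\phi^2=\sum_j\phi_jv_j^2,\qquad I_\varphi=\int_{1/\nu}^\infty\frac{\varphi(\tau)^2}{\tau^2}\,d\tau.$$
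An off-diagonal entry of $K(\phi)$ whose larger index is $j$ equals
$$\phi_j^2a_j+\sum_{i>j}\phi_i^2(a_i-a_{i-1}).\tag{7}$$
Substituting $a_i=q/(d\tau_i)$ bounds this by $qI_\varphi/d$. By (5), a diagonal entry is at most $3qI_\varphi/d$. For $v\ge0$, these bounds and Cauchy–Schwarz give
$$\frac{v^TK(\phi)v}q\le\frac{I_\varphi}d\big((\mathbf 1^Tv)^2+2\|v\|_2^2\big),\qquad(\mathbf 1^Tv)^2\le\|v\|_\phi^2\sum_j\phi_j^{-1}.\tag{8}$$

*All $q$.* Take $\varphi(\tau)=\max\{(1+\nu)^{-1/2},\min(1,\tau^{3/4})\}$. Then $I_\varphi\le4$ and $\phi_j^{-1}\le(d/(d-j+1))^{3/4}$. Hence $\sum_j\phi_j^{-1}\le4d$ and $\max_j\phi_j^{-1}\le d$.

By (8), $v^TK(\phi)v/q\le24\|v\|_\phi^2$. The weights (3) are $c=\phi/25$, so
$$v^TM(c)v\le\|v\|_2^2-\Big(\frac2{25}-\frac1{625}-\frac{24}{625}\Big)\|v\|_\phi^2\le\Big(1-\frac1{25\sqrt{1+\nu}}\Big)\|v\|_2^2.$$

*Large $q$.* Let $\eta=q^{-1/3}<1/6$ and $\varphi(\tau)=\min\{1,(\eta^2\tau)^{3/4}\}$. Then $I_\varphi\le3\eta^2$ and
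$$\frac1d\sum_j\phi_j^{-1}\le\int_0^1\max\{1,(x/\eta)^{-3/4}\}\,dx=1+3\eta.$$
Since every $\phi_j^{-1}$ is at least $1$, we also have $\max_j\phi_j^{-1}\le1+3\eta d$.

Using $\|v\|_2\le\mathbf 1^Tv$ in (8) gives $v^TK(\phi)v/q\le36\eta^2\|v\|_\phi^2$. Moreover,
$$v^TK(\mathbf 1)v=a_d(\mathbf 1^Tv)^2+(a_d'-a_d)\|v\|_2^2\le(q\nu+3\eta da_d')\|v\|_\phi^2\le q\nu(1+9\eta)\|v\|_\phi^2.$$

Let $r=\psi\big(\nu(1+9\eta)/(1-6\eta)^2\big)$ and choose $c_j=1-\sqrt{r(1-\phi_j)}$. Then $0\le c_j\le(1-\sqrt r)+\sqrt r\,\phi_j$. The seminorm property yields
$$\Big(\frac{v^TK(c)v}q\Big)^{1/2}\le\Big((1-\sqrt r)\sqrt{\nu(1+9\eta)}+6\eta\sqrt r\Big)\|v\|_\phi=\sqrt r\,\|v\|_\phi.$$
The other part of $v^TM(c)v$ equals $r\|v\|_2^2-r\|v\|_\phi^2$. Therefore $\lambda_{\max}(M(c))\le r$. ∎

**Proof of Corollary 1.** The first claim combines Theorems 1 and 3. For the second, Lemma 1 gives $\sup_AE_T\ge\psi(\nu)^T\ge e^{-2T/\sqrt\nu}$. For scalar steps, $E_T\ge(1+1/\nu)^{-T}\ge e^{-T/\nu}$. ∎

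**Proof of Theorem 4.** We construct a saddle point of the limiting problem and then discretize it.

*The parameter range.* The function $c(y)$ increases from $0$ to $1$, and $G(y_0)=(1+y_0)c(y_0)^2>0$. Hence $G>0$ and $G'>0$ on $[y_0,\infty)$. The integral in (4) is continuous in $y_0$ by dominated convergence.

As $y_0\to0$, we have $G(y_0)\to0$ and $\rho_0\to1$, so the integral tends to infinity by Fatou's lemma. As $y_0\to\infty$, we have $G(y)/G(y_0)=O(y^2/y_0^2)$ uniformly in $y\ge y_0$, so the integral tends to zero. Thus every $\delta_0\in(0,1)$ occurs.

*The limiting eigenvector.* Define
$$s(y)=\exp\Big(-\int_y^\infty\frac{G'(z)}{(2z+1)G(z)}\,dz\Big).$$
Integration by parts gives $s(y_0)=\delta_0$, and $s$ increases to $1$. We may regard $y$, $c$ and $G$ as functions of $s$, and then $s\,d(\log G)/ds=2y+1$. Set
$$V=\sqrt{s/G},\qquad v=-\frac{dV}{ds}=\frac{yV}s.$$
Since $G\sim q\rho_0y^2$ as $y\to\infty$, both $c$ and $v$ extend to positive continuous functions on $[\delta_0,1]$. Also $V(s)=\int_s^1v$.

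Let $p=G/(1+y)-c^2$, so that $p(y_0)=0$. Using $qy^2(1-c)=(2y+1)c$, differentiation in $y$ gives
$$p'=q\big(\rho_0-(1-c)^2\big)+\frac{2cc'(1+y)}y=\frac{G'}{2y+1}.$$
Thus $s\,dp/ds=G$, and
$$\frac d{ds}\Big(\frac{pV}s\Big)=\frac V{s^2}\big(G-(1+y)p\big)=c^2\Big(\frac vs+\frac V{s^2}\Big).$$
Put $k(s)=c(s)^2/s+\int_{\delta_0}^sc(u)^2u^{-2}\,du$. Integrating the last display and then applying Fubini's theorem, we obtain
$$q\big(\rho_0-(1-c)^2\big)v=\frac{c^2V}s+\int_{\delta_0}^sc^2\Big(\frac vu+\frac V{u^2}\Big)du=\int_{\delta_0}^1k(\min(s,u))\,v(u)\,du.\tag{9}$$

*Upper bound.* Sample $c$ and $v$ at $s_j=\max(\delta_0,1-j/m)$. Uniformly in $j$,
$$ma_j=s_j^{-1}+o(1),\qquad m^2(a_j-a_{j-1})=s_j^{-2}+o(1).$$
By (7), $mK(c)_{ij}=k(\min(s_i,s_j))+o(1)$ uniformly for $i\ne j$, while $K(c)_{jj}=O(1/m)$. So (9) gives $(M(c)v)_j=(\rho_0+o(1))v_j$ uniformly. Since $v>0$, it follows that $\lambda_{\max}(M(c))\to\rho_0$.

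*Lower bound.* For arbitrary weights $\tilde c$,
$$v^TM(\tilde c)v=\sum_j\big((1-\tilde c_j)^2v_j^2+\tilde c_j^2\omega_j\big),\qquad\omega_j=\frac1qv^T(\Gamma_j-\Gamma_{j-1})v.$$
Riemann sums give $q\omega_j=V(s_j)^2/s_j^2+2v_jV(s_j)/s_j+o(1)$, uniformly in $j$. Since $V/s=v/y$, the $j$th summand is minimized at $v_j^2/(v_j^2+\omega_j)=c_j+o(1)$. Therefore
$$\min_{\tilde c}v^TM(\tilde c)v=v^TM(c)v+o(m)=(\rho_0+o(1))\|v\|_2^2.$$
Theorem 2 completes the proof. ∎

### 8.4. Proofs of Theorems in Section 6

**Proof of Theorem 5.** The recursion of Theorem 1 applies to each iteration with its own weights.

*Upper bound.* Let $\Lambda=\lfloor\sqrt{q/8}\rfloor\ge2$, and let $L\ge1$ be the least integer with $\Lambda^L(m-d-3)\ge m-3$. Put $r_\ell=\Lambda^{L-\ell}(m-d-3)$ for $0\le\ell\le L$. Set $j_0=0$ and $j_\ell=m-3-r_\ell$ for $\ell\ge1$. Then $j_L=d$ and $0<j_\ell-j_{\ell-1}\le r_{\ell-1}$.

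Let step $\ell$ use weight $1$ on the first $j_\ell$ coordinates and weight $0$ on the rest. It leaves $w_i$ unchanged for $i>j_\ell$. It replaces each other entry by at most $\frac2{qr_\ell}\sum_{i\le j_\ell}w_i$.

Let the schedule $\mathcal C_0$ be empty, and define
$$\mathcal C_\ell=(\mathcal C_{\ell-1},\ \text{step }\ell,\ \mathcal C_{\ell-1}).$$
We claim that if the first $j_\ell$ entries of $w$ are at most $1$ before $\mathcal C_\ell$, their sum is at most $r_\ell$ afterwards. This is trivial for $\ell=0$. For $\ell\ge1$, induction and linearity give:

1. After the first $\mathcal C_{\ell-1}$, their sum is at most $r_{\ell-1}+j_\ell-j_{\ell-1}\le2r_{\ell-1}$.
2. After step $\ell$, each is at most $4\Lambda/q$.
3. After the second $\mathcal C_{\ell-1}$, their sum is at most $2r_{\ell-1}\cdot4\Lambda/q=8\Lambda^2r_\ell/q\le r_\ell$.

By the first two items, the schedule $(\mathcal C_{L-1},\text{step }L)$ multiplies $\max_iw_i$ by at most $4\Lambda/q\le\sqrt{2/q}$. Its length is
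$$2^{L-1}\le\Big(\frac{4m}{m-d}\Big)^{1/\log_2\Lambda}.$$
Repeating it $\lceil2\log(d/\epsilon)/\log(q/2)\rceil$ times gives $E_T\le\epsilon$, which proves the upper bound.

*Lower bound.* Fix $m$ and $q$, and let $\xi=\log(8q)$. Let $\kappa$ be the least integer with $2^\kappa\ge16q\,e^{40\xi}$, and put
$$p=\kappa+1=O(\xi),\qquad\vartheta_s=100\,\xi\,(s/m)^{1/p}.$$
For integers $4\le s\le m/2$, we prove by downward induction on $s$ that every schedule in dimension $m-s$, of any length $T\ge0$, satisfies
$$f:=\mathbf 1^TM_T\cdots M_1\mathbf 1\ge s\,e^{-\vartheta_sT},\qquad M_t=M(c^t).\tag{10}$$

Let $\mathcal B=\{m-2s+1,\dots,m-s\}$ and $\beta_t^2=\frac1s\sum_{i\in\mathcal B}\min\{1,(c_i^t)^2\}$. We derive two bounds on $f$. The first says that small steps on $\mathcal B$ leave error there. The second says that large steps on $\mathcal B$ create error in earlier coordinates.

For the first bound, let $\mathcal Z_t=\{i\in\mathcal B:|c_i^t|>1/2\}$ and $z_t=|\mathcal Z_t|/s\le\min(1,4\beta_t^2)$. Consider a Markov chain $(i_t)$ that starts uniformly on $\mathcal B$. At time $t$, it moves to a uniform point of $\mathcal Z_t$ if it lies in $\mathcal Z_t$, and otherwise stays. Its transition matrices $P_t$ preserve the uniform law. Expanding $f$ over paths and applying Jensen's inequality,
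$$\log\frac fs\ge\sum_t\mathbb E\log\frac{M_t(i_{t-1},i_t)}{P_t(i_{t-1},i_t)}.$$

At a point $i\notin\mathcal Z_t$, the ratio is at least $(1-|c_i^t|)^2\ge e^{-3|c_i^t|}$. Within $\mathcal Z_t$, the entries of $M_t$ are at least $1/(8qs)$ by (5) and (7), so the ratio is at least $z_t/(8q)$. Both $z_t$ and $z_t\log(1/z_t)$ are at most $\sqrt{z_t}\le2\beta_t$. Hence
$$\log\frac fs\ge-\sum_t\Big(3\beta_t+z_t\log\frac{8q}{z_t}\Big)\ge-5\xi\sum_t\beta_t.\tag{11}$$

For the second bound, take an integer $s'$ with $2s\le s'\le m/2$. Let $M_t'$ be the matrix in dimension $m-s'$ formed from the first $m-s'$ weights of $c^t$. By (5) and (7), the leading block of $M_t$ of that size is entrywise at least
$$M_t'+\frac{\beta_t^2}{4qs}\mathbf 1\mathbf 1^T.$$
Expand the product of these matrices, and apply the induction hypothesis to each run of factors $M_t'$, including empty runs. This gives
$$f\ge s'e^{-\vartheta_{s'}T}\prod_t\Big(1+\frac{s'\beta_t^2}{4qs}\Big).\tag{12}$$

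To combine the bounds, put $s_h=2^{\kappa+2h}s$ and let $\mathcal I$ be the set of integers $h\ge0$ with $s_h\le m/2$. This set may be empty, which covers the base of the induction. Average the logarithms of (12) at $s'=s_h$ with weights $2^{-h}/8$, and give the remaining weight to (11). We obtain
$$\log\frac fs\ge-T\sum_{h\in\mathcal I}\frac{2^{-h}}8\vartheta_{s_h}+\sum_t\Big[\sum_{h\in\mathcal I}\frac{2^{-h}}8\log\Big(1+\frac{2^{\kappa+2h}\beta_t^2}{4q}\Big)-5\xi\beta_t\Big].$$
Since $p\ge\max(\kappa,4)$, the first sum over $h$ is at most $\frac14\vartheta_s\sum_{h\ge0}2^{-h/2}<0.9\,\vartheta_s$.

The bracket vanishes if $\beta_t=0$. Otherwise, choose $h\ge0$ with $2^{-h-1}<\beta_t\le2^{-h}$.

- If $h\in\mathcal I$, the $h$th term is at least $\frac{2^{-h}}8\cdot40\xi\ge5\xi\beta_t$. So the bracket is nonnegative.
- If $h\notin\mathcal I$, then $\beta_t^p\le\beta_t^2\le4^{-h}<2^ps/m$. So the bracket is at least $-10\xi(s/m)^{1/p}=-0.1\,\vartheta_s$.

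This proves (10). Taking $s=m-d$ gives $E_T\ge f/d\ge d^{-1}e^{-\vartheta_sT}$. Thus $E_T\le\epsilon\le d^{-2}$ forces $T\ge\log(1/\epsilon)/(2\vartheta_s)$, which is the stated lower bound. ∎
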